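\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\DeclareMathOperator{\regret}{Regret}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Adaptive Pricing in Insurance: Short Proofs of the Regret Bounds for Generalized Linear Models and Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of pricing an insurance product while learning its demand and claims.
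Zhang and Walton give two main regret bounds for this problem: $O(\sqrt{T\log T})$ in a Generalized Linear Model (GLM), and $O(\sqrt{\gamma_T T\log T})$ in a Gaussian Process (GP) model.
We give short, self-contained proofs of both.
In the GLM, regret depends only on a truncated estimation error, which we bound with one first-order optimality condition and one conditional expectation.
Strong consistency is neither assumed nor proved, and two moments of the noise suffice.
In the GP model, we measure the length of the set of prices at which the confidence bound fails.
This removes the discretization from the standard argument, and gives the bound with high probability and in expectation together.
Both proofs extend to claims with bounded delays.
\end{abstract}

\section{Introduction}

We consider an insurer who launches a product without knowing how demand and claims depend on its price.
Each posted price earns revenue and also serves as an experiment.
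Prices must vary enough to reveal the market, but variation costs money.
A policy is judged by its regret, the revenue lost over $T$ periods against the best price.

Zhang and Walton \cite{ZW} treat this problem with two regression models.
The first is a Generalized Linear Model (GLM) fitted by maximum quasi-likelihood estimation (MQLE).
The second is a Gaussian Process (GP) model with an upper confidence bound (UCB) rule.
Their main results, Theorems 4.1 and 4.2 of \cite{ZW}, bound the regret in each model.
The first proof passes through invariance of domain, martingale strong laws and the implicit function theorem.
The second builds confidence bounds on a sequence of ever finer price grids.

We show that none of these tools is needed. Our contributions are the following.
\begin{itemize}
\item In the GLM setting, we bypass the question of when the estimator exists and converges.
A missing or distant estimate costs only a bounded amount, so it is enough to study the maximizer of the quasi-likelihood over a fixed ball around the true parameter.
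That point always exists, and a single inequality controls it whether or not it is the MQLE.
\item In the GP setting, we do not ask the confidence bound to hold at many prices simultaneously.
The set where it fails is short on average, so the optimal price lies close to a price where it holds.
\item We obtain both theorems in full, and keep their numbering.
\begin{itemize}
\item Theorem \ref{thm:glm} gives regret $O(\sqrt{T\log T})$.
It drops the hypotheses of strong consistency and of a noise moment above the second.
\item Theorem \ref{thm:gp} gives regret $O(\sqrt{\gamma_T T\log T})$, where $\gamma_T$ is the maximum information gain.
It uses the exploration parameter of \cite{ZW}, and holds both with high probability and in expectation.
\end{itemize}
\item A few more lines give the delayed GLM bound of \cite{ZW}, and a delayed GP bound, which was left open there.
\end{itemize}
The proofs use calculus, linear algebra, elementary probability and the formulas for conditioning a Gaussian vector.
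No lemma of \cite{ZW}, and no estimation or bandit theorem, is invoked.

\subsection{Related Literature}
We describe the closest proofs known to us and the origin of each idea that we borrow.

\paragraph{Adaptive Generalized Linear Models}
Almost sure rates under adaptive designs go back to Lai and Wei \cite{LW} for least squares, and to Chen et al.\ \cite{CHY} for GLMs.
The argument of \cite{ZW} follows these works.
Walton and Zhang \cite{WZ} give a shorter derivation, which assumes a uniform lower bound on the derivative of the link and quotes a lemma of \cite{LW}.
An almost sure rate carries a random constant, so it does not by itself bound expected regret.
Mean square rates are proved by den Boer and Zwart \cite{dBZ}, using moments of last-time variables and a topological existence theorem; their results also cover general links.
The closest earlier pricing result is that of den Boer \cite{dB}, who uses these rates to obtain regret $O(\sqrt{T\log T})$ for canonical links.
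Our Proposition \ref{prop:est} takes the place of this estimation theory.

The ingredients of our GLM proof are classical, and the simplification lies in combining them through the truncated error.
Localizing a concave likelihood to a ball is familiar from Fahrmeir and Kaufmann \cite{FK}.
The quadratic form $Q_t$ and the telescoping determinant come from \cite{LW}.
Its logarithmic bound in expectation is the probabilistic counterpart of the online regression bounds of Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW}; see Chen et al.\ \cite{CQRZ} for this connection.
Stability of a maximizer under quadratic growth is standard in perturbation analysis \cite{BS}.

\paragraph{Multi-armed Bandits and Bayesian Optimization}
Finite-time analyses of GLM bandits and pricing \cite{FCGS,LLZ,WTL} also compare the score with the design matrix.
They assume bounded or sub-Gaussian noise, which is not available here.
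For GPs, the proof in \cite{ZW} adapts that of Srinivas et al.\ \cite{SKKS}.
Its grid and union bound remain in use in later analyses, in expectation \cite{TIK} and with high probability \cite{Iwazaki,WWW}.
Iwazaki \cite{Iwazaki} also obtains sharper rates for particular kernels.
We keep the optimism argument and the variance bound of \cite{SKKS}, and reprove the latter as Proposition \ref{prop:var}.
Integrating in place of a union bound is a well-known device, as in the method of mixtures \cite{dlPLS}.
We have not seen it applied to the failure set of the GP confidence bound.

\paragraph{Online Learning with Delays}
Joulani et al.\ \cite{JGS} study delayed feedback in general, and Desautels et al.\ \cite{DKB} treat bounded delays for a modified GP-UCB rule.
In the delayed GP case we split time into residue classes, an idea of Weinberger and Ordentlich \cite{WO}.

\subsection{Organization}
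Section \ref{sec:models} sets out the two models and Section \ref{sec:policy} the pricing policies.
The two main theorems are proved in Section \ref{sec:regret}.
Section \ref{sec:delay} adds delays and Section \ref{sec:conclusion} concludes.
The Appendix contains complete proofs of the three supporting propositions.

\section{Models and Assumptions}\label{sec:models}
This section recalls the setting of \cite{ZW}.
Common notation is in Section \ref{sec:overview}, the GLM in Section \ref{sec:glm}, and the GP model in Section \ref{sec:gp}.

\subsection{Overview}\label{sec:overview}
Prices lie in $\cP=[p_l,p_h]$ with $0<p_l<p_h$, and we write $\ell=p_h-p_l$.
Let $\cF_t$ be the history up to the end of period $t$.
In period $t$ the insurer posts an $\cF_{t-1}$-measurable price $p_t$, and then sees the demand $d_t$ and the total claims $c_t$.
Let $r(p)$ be the mean premium income less the mean claims at price $p$, and let $p^*$ maximize $r$ over $\cP$.
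We set
\[
R_T=\sum_{t=1}^T\bigl(r(p^*)-r(p_t)\bigr),\qquad \regret(T)=\Exp[R_T].
\]
Norms are Euclidean, and $A\succeq B$ means that $A-B$ is positive semidefinite.

\subsection{Generalized Linear Pricing Model}\label{sec:glm}

\subsubsection{Model and Assumptions}
Put $\x_t=(1,p_t)^\top$ and $X=1+p_h^2$, so that $\|\x_t\|^2\le X$.
The design matrix is $P_t=\sum_{i\le t}\x_i\x_i^\top$, and $\lambda_{\min}(t)$ is its smallest eigenvalue.
There are two responses, $y_t=d_t$ and $y_t=\log c_t$.
Each satisfies
\[
y_t=h(\x_t^\top\bt_0)+\eta_t,
\]
with its own known link $h$, unknown parameter $\bt_0\in\R^2$ and noise $\eta_t$.
The two parameters together form $\bb_0\in\R^4$.
The revenue is $r(p)=r(p,\bb_0)$ for a known function $r(p,\bb)$.
We assume the following.
\begin{enumerate}
\item[(H1)] Both links are canonical. In particular, each $h\colon\R\to\R$ is continuously differentiable with $\dot h>0$.
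\item[(H2)] For both responses, $\Exp[\eta_t\mid\cF_{t-1}]=0$ and $\Exp[\eta_t^2\mid\cF_{t-1}]\le\sigma^2$.
\item[(H3)] For some $\rho>0$, the function $\partial_p r$ is continuously differentiable on $\cP\times\{\|\bb-\bb_0\|\le\rho\}$.
The maximizer $p^*$ is unique, with $r'(p^*)=0$ and $r''(p^*)<0$.
\end{enumerate}
These are standing assumptions of \cite[Theorem 4.1]{ZW}.
Condition (H1) is imposed in Section 4.1 of that paper, and (H2) is its martingale assumption with the first half of its (A1).
Condition (H3) comes from its Proposition 4.1, with the smoothness required there for the implicit function theorem made explicit.

\subsubsection{Estimation of unknown parameters}
For a canonical link, the MQLE of $\bt_0$ after $t$ periods is a solution $\bt$ of
\begin{equation}\label{eq:mqle}
\sum_{i=1}^t\x_i\bigl(y_i-h(\x_i^\top\bt)\bigr)=\bm 0 .
\end{equation}
When this equation is solvable for both responses, the solutions form $\widehat\bb_t$.
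Our analysis concerns the truncated error
\[
e_t=\begin{cases}\min\{\rho,\|\widehat\bb_t-\bb_0\|\}&\text{if $\widehat\bb_t$ exists},\\ \rho&\text{otherwise}.\end{cases}
\]

\subsection{Gaussian Process Pricing Model}\label{sec:gp}
Here the mean demand $f_d$ and the mean claims $f_c$ are independent GPs on $\cP$, with known means and kernels $k_d,k_c$.
The revenue is $r(p)=pf_d(p)-f_c(p)$.
The observations $d_t$ and $c_t$ are $f_d(p_t)$ and $f_c(p_t)$ plus independent $\mathcal N(0,\sigma^2)$ noises, with $\sigma>0$.
The regularity hypothesis is Assumption 4.1 of \cite{ZW}.

\begin{assumption}\label{ass:gp}
Each $f\in\{f_d,f_c\}$ has continuously differentiable paths almost surely, and there are $a',b'>0$ with $\Pro(\sup_{\cP}|f'|>s)\le a'e^{-(s/b')^2}$ for all $s>0$.
\end{assumption}

Since the paths are continuous and Gaussian, the means and kernels are continuous.
The Lipschitz constant $J=\sup_{\cP}|r'|$ is at most $|f_d(p_l)|+(\ell+p_h)\sup|f_d'|+\sup|f_c'|$.
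Each summand has a Gaussian tail, so for some $a\ge1$ and $b>0$,
\begin{equation}\label{eq:J}
\Pro(J>s)\le ae^{-(s/b)^2}\qquad(s>0).
\end{equation}

We use the standard regression formulas \cite[Chapter 2]{RW}.
Given $\cF_t$, the functions $f_d$ and $f_c$ are again independent GPs.
For $j\in\{d,c\}$, the posterior mean $\mu_t^j$ is continuous, and the posterior variance is
\begin{equation}\label{eq:post}
\sigma_t^j(p)^2=k_j(p,p)-\bm k_t^j(p)^\top(\bm K_t^j+\sigma^2I)^{-1}\bm k_t^j(p),
\end{equation}
where $\bm k_t^j(p)=(k_j(p_i,p))_{i\le t}$ and $\bm K_t^j=(k_j(p_i,p_{i'}))_{i,i'\le t}$.
These formulas hold for adaptive prices, because choosing a price from past data does not change the likelihood.
The maximum information gain is
\[
\gamma_T=\gamma_T(k_d+k_c)=\sup_{p_1,\dots,p_T\in\cP}\tfrac12\log\det\bigl(I+\sigma^{-2}(\bm K_T^d+\bm K_T^c)\bigr).
\]
By continuity, restricting to distinct prices gives the same supremum.
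We put $\bar k=\max_{j,p}k_j(p,p)$ and exclude the case $\bar k=0$, in which $r$ is known.
Then $\gamma_T$ is positive and nondecreasing.

\section{Pricing Policy}\label{sec:policy}
We now describe the policies to which the bounds apply.

\subsection{Adaptive GLM Pricing}
The certainty equivalent price $q_t$ is a maximizer of $r(\cdot,\widehat\bb_t)$ over $\cP$.
If there is no estimate or no maximizer, $q_t$ may be any price.
Theorem 4.1 of \cite{ZW} covers every policy that meets two conditions, stated in terms of a function $L_1$.
The eigenvalue $\lambda_{\min}(t)$ must be at least $L_1(t)$, and the squared departures from the certainty equivalent prices must sum to $O(L_1(T))$.
We keep these conditions as hypotheses, so no other feature of the policy matters.

The second condition is written in \cite{ZW} with $p_t-q_t$.
We also allow $p_t-q_{t-1}$, since $q_{t-1}$ is what the insurer knows when choosing $p_t$.
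For example, in the spirit of \cite{BR}, fix a set of periods of which $\Theta(\sqrt{t\log t})$ lie in $[1,t]$.
Alternate between $p_l$ and $p_h$ in those periods, and post $q_{t-1}$ in the others.
Both conditions then hold with $L_1(t)=c\sqrt{t\log t}$ for some $c>0$.

\subsection{Adaptive GP Pricing}
Fix $\delta\in(0,1)$ and let
\begin{equation}\label{eq:phi}
\varphi_t=2\log\bigl(2t^2\pi^2/(3\delta)\bigr)+2\log(t^2),
\qquad\text{so that}\qquad e^{-\varphi_t/2}=\frac{3\delta}{2\pi^2t^4}.
\end{equation}
The GP pricing algorithm posts
\begin{equation}\label{eq:ucb}
p_t\in\argmax_{p\in\cP}U_t(p),\qquad U_t(p)=\mu^r_{t-1}(p)+\sqrt{\varphi_t}\,\sigma^r_{t-1}(p),
\end{equation}
where\footnote{Equation (3.4) of \cite{ZW} prints $p_{t-1}$ for $p$ and adds the mean claims. We follow the form of the mean in its Section 2.3, which is also the one used in the proof of its confidence bound.}
\[
\mu^r_t(p)=p\mu^d_t(p)-\mu^c_t(p),\qquad \sigma^r_t(p)=p\sigma^d_t(p)+\sigma^c_t(p).
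\]

\section{Bounds on the Regret}\label{sec:regret}
The main results are Theorem \ref{thm:glm} in Section \ref{sec:glmregret} and Theorem \ref{thm:gp} in Section \ref{sec:gpregret}.

\subsection{Adaptive GLM Pricing}\label{sec:glmregret}
The first proposition reduces the loss of revenue to the truncated error.

\begin{proposition}\label{prop:price}
Under (H3) there are constants $K_1,K_2$ such that, for all $p\in\cP$ and all $t$,
\[
r(p^*)-r(p)\le K_1(p-p^*)^2,\qquad |q_t-p^*|\le K_2e_t .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:price}.
\end{proof}

The second bounds that error at a fixed time.
Let $\kappa$ be the minimum of $\dot h((1,p)\bt)$ over $p\in\cP$, $\|\bt-\bt_0\|\le\rho$ and both responses.
It is positive by (H1) and compactness.

\begin{proposition}\label{prop:est}
Assume (H1) and (H2). If $\lambda_{\min}(t)\ge L$ almost surely for a constant $L\ge1$, then
\[
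\Exp[e_t^2]\le\frac{16\sigma^2\log(1+Xt)}{\kappa^2L}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:est}.
\end{proof}

\begin{theorem}\label{thm:glm}
Assume (H1)--(H3). Let $L_1$ be a deterministic function, positive for $t\ge2$, with $L_1(t)\to\infty$.
Suppose that for some constants $t_0$, $K$ and $s\in\{0,1\}$, almost surely,
\begin{enumerate}
\item $\lambda_{\min}(t)\ge L_1(t)$ for all $t\ge t_0$,
\item $\sum_{t=1}^T(p_t-q_{t-s})^2\le KL_1(T)$ for all $T\ge t_0$.
\end{enumerate}
Then
\[
\regret(T)=O\left(L_1(T)+\sum_{t=2}^T\frac{\log t}{L_1(t)}\right).
\]
In particular, $L_1(t)=c\sqrt{t\log t}$ gives $\regret(T)=O(\sqrt{T\log T})$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:price},
\[
r(p^*)-r(p_t)\le2K_1(p_t-q_{t-s})^2+2K_1K_2^2e_{t-s}^2 .
\]
Sum over $t\le T$ and take expectations.
By condition 2, the first terms contribute at most $2K_1KL_1(T)$.
By condition 1 and Proposition \ref{prop:est}, $\Exp[e_t^2]=O(\log t/L_1(t))$ for all large $t$.
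The finitely many earlier errors are each at most $\rho$.
This proves the first bound.
For the second, use $\sum_{t=2}^T\sqrt{(\log t)/t}\le2\sqrt{T\log T}$.
\end{proof}

Theorem 4.1 of \cite{ZW} is the case $s=0$ and $L_1(t)=c\sqrt{t\log t}$.

\subsection{Adaptive GP Pricing}\label{sec:gpregret}
We need one deterministic fact about posterior variances, due to Srinivas et al.\ \cite{SKKS}.
Put $C=2\bar k/\log(1+\bar k/\sigma^2)$.

\begin{proposition}\label{prop:var}
For any prices $p_1,\dots,p_T$ and $j\in\{d,c\}$, we have $\sum_{t=1}^T\sigma^j_{t-1}(p_t)^2\le C\gamma_T$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:var}.
\end{proof}

\begin{theorem}\label{thm:gp}
Under Assumption \ref{ass:gp}, let prices be chosen by \eqref{eq:phi} and \eqref{eq:ucb}.
With probability at least $1-\delta$, simultaneously for all $T\ge1$,
\[
R_T\le2(1+p_h)\sqrt{CT\varphi_T\gamma_T}+\ell b\sqrt{\log(2a/\delta)} .
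\]
The same bound holds for $\regret(T)$ with a different additive constant.
Both bounds are $O(\sqrt{\gamma_TT\log T})$.
\end{theorem}

\begin{proof}
Consider the set of prices at which the confidence bound fails,
\[
B_t=\bigl\{p\in\cP:\ |r(p)-\mu^r_{t-1}(p)|>\sqrt{\varphi_t}\,\sigma^r_{t-1}(p)\bigr\}.
\]
Write $|B_t|$ for its Lebesgue measure, and set
\[
w_t=|B_t|/\ell+\bm1\{p_t\in B_t\},\qquad W=\sum_{t\ge1}w_t .
\]
Given $\cF_{t-1}$, the value $r(p)$ is Gaussian with mean $\mu^r_{t-1}(p)$ and standard deviation at most $\sigma^r_{t-1}(p)$.
Hence $\Pro(p\in B_t\mid\cF_{t-1})\le e^{-\varphi_t/2}$ for each fixed $p$, and also for the $\cF_{t-1}$-measurable price $p_t$.
Integrating over $p$ by Fubini's theorem gives
\begin{equation}\label{eq:w}
\Exp[w_t]\le2e^{-\varphi_t/2}=\frac{3\delta}{\pi^2t^4},\qquad\text{so}\qquad\Exp[W]\le\frac\delta2 .
\end{equation}

We claim that
\begin{equation}\label{eq:step}
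r(p^*)-r(p_t)\le2\sqrt{\varphi_t}\,\sigma^r_{t-1}(p_t)+\ell Jw_t .
\end{equation}
If $p_t\in B_t$, this holds because $w_t\ge1$ and the left side is at most $\ell J$.
Otherwise $\cP\setminus B_t$ is nonempty and closed; let $z$ be a point of it nearest to $p^*$.
Every price strictly between $z$ and $p^*$ lies in $B_t$, so $|z-p^*|\le|B_t|$.
Since neither $z$ nor $p_t$ lies in $B_t$,
\[
r(p^*)-J|B_t|\le r(z)\le U_t(z)\le U_t(p_t)\le r(p_t)+2\sqrt{\varphi_t}\,\sigma^r_{t-1}(p_t),
\]
which is \eqref{eq:step}.

Sum \eqref{eq:step} over $t\le T$, using $\varphi_t\le\varphi_T$ and $\sigma^r_{t-1}\le p_h\sigma^d_{t-1}+\sigma^c_{t-1}$.
The Cauchy--Schwarz inequality and Proposition \ref{prop:var} give, for every $T$,
\begin{equation}\label{eq:path}
R_T\le2(1+p_h)\sqrt{CT\varphi_T\gamma_T}+\ell JW .
\end{equation}
By Markov's inequality, $W>1$ has probability at most $\delta/2$.
By \eqref{eq:J}, so does $J>b\sqrt{\log(2a/\delta)}$.
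This proves the first assertion.
For the second, take expectations in \eqref{eq:path}.
Since $w_t^2\le2w_t$, we have $\Exp[JW]\le\sum_t(2\,\Exp[J^2]\,\Exp[w_t])^{1/2}$, which is finite by \eqref{eq:J} and \eqref{eq:w}.
\end{proof}

\section{Delayed Case}\label{sec:delay}
Claims are usually reported some time after the sale.
This section, which the main theorems do not rely on, shows that both proofs tolerate bounded delays.

\subsection{Delayed Models}
As in \cite{ZW}, the claims of period $i$ are reported in period $i+\tau_i$, where $0\le\tau_i\le m$.
The delays are independent of the other sources of randomness, so we may include them in $\cF_0$.
The periods reported by time $t$ form the set $\mathcal I_t=\{i:i+\tau_i\le t\}$, which contains every $i\le t-m$.
Each reported claim is paired with the price of the period in which it originated.

\subsection{Adaptive GLM Pricing with Unknown Delays}
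For claims, the sum in \eqref{eq:mqle} now runs over $\mathcal I_t$.
The matrix $P_t$ still contains all posted prices, and $\cF_t$ still contains all claims up to period $t$, reported or not.
The next result contains Theorem 5.1 of \cite{ZW}.

\begin{theorem}
Theorem \ref{thm:glm} remains true for the delayed estimator.
\end{theorem}
\begin{proof}
We use the notation of Appendix \ref{app:est}, and let $P_t',S_t'$ be the sums $P_t,S_t$ restricted to $\mathcal I_t$.
At most the last $m$ terms are missing, so
\[
P_t'\succeq P_t-mXI,\qquad \Exp\|S_t-S_t'\|^2\le m^2X\sigma^2 .
\]
Once $t\ge t_0$ and $L_1(t)\ge1+2mX$, the first inequality gives $P_t'\succeq A_t/2$.
The derivation of \eqref{eq:u} then applies with $Q_t$ replaced by
\[
(S_t')^\top A_t^{-1}S_t'\le2Q_t+2\|S_t-S_t'\|^2 .
\]
By \eqref{eq:Q}, this has expectation $O(\log t)$.
Thus $\Exp[e_t^2]=O(\log t/L_1(t))$, and the proof of Theorem \ref{thm:glm} is unchanged.
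\end{proof}

\subsection{Adaptive GP Pricing with Unknown Delays}
Now let the posteriors in \eqref{eq:ucb} be computed from the periods in $\mathcal I_{t-1}$.

\begin{theorem}
Theorem \ref{thm:gp} remains true for the delayed rule, with $C$ replaced by $(m+1)C$.
\end{theorem}
\begin{proof}
The price $p_t$ is a function of the reported data.
Conditioning on those data and the delays gives \eqref{eq:w} and \eqref{eq:step} as before.
Split the periods into residue classes modulo $m+1$.
All earlier periods in the class of $t$ belong to $\mathcal I_{t-1}$, and discarding the other observations cannot decrease a posterior variance.
Proposition \ref{prop:var}, applied to each class, therefore bounds the total of the variances by $(m+1)C\gamma_T$.
The rest of the proof is the same.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
We have reproved the two main regret bounds of Zhang and Walton by weakening the intermediate goal in each.
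For the GLM, a truncated error at a fixed time replaces the eventual existence and convergence of the estimator.
For the GP, a confidence bound valid at most prices replaces one valid at every point of a grid.

Like the original, our GLM theorem is confined to canonical links.
For general links the quasi-likelihood need not be concave, and the estimating equation may have several roots.
It would be useful to find an equally short argument in that case.

\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\theequation}{\thesubsection.\arabic{equation}}

\subsection{Proof of Proposition \ref{prop:price}}\label{app:price}
The ratio $(r(p^*)-r(p))/(p-p^*)^2$ is positive for $p\ne p^*$, and extends continuously to $p^*$ with value $-r''(p^*)/2>0$.
On the compact set $\cP$ it therefore lies between two positive constants $K_0$ and $K_1$.
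This gives the first inequality.

If $e_t=\rho$, then $|q_t-p^*|\le\ell=(\ell/\rho)e_t$.
Otherwise $\|\widehat\bb_t-\bb_0\|=e_t<\rho$ and $r(q_t,\widehat\bb_t)\ge r(p^*,\widehat\bb_t)$.
Let $M$ bound $\|\nabla_{\bb}\partial_pr\|$ on the compact set in (H3). Then
\[
K_0(q_t-p^*)^2\le r(p^*)-r(q_t)\le\int_{p^*}^{q_t}\bigl(\partial_pr(p,\widehat\bb_t)-\partial_pr(p,\bb_0)\bigr)\,\mathrm dp\le Me_t|q_t-p^*| .
\]
So $K_2=\max\{\ell/\rho,M/K_0\}$ suffices. \qed

\subsection{Proof of Proposition \ref{prop:est}}\label{app:est}
Fix one of the two responses and put
\[
S_t=\sum_{i=1}^t\x_i\eta_i,\qquad A_t=I+P_t,\qquad Q_t=S_t^\top A_t^{-1}S_t .
\]
Let $H$ be an antiderivative of $h$, and let $\uu$ maximize the quasi-likelihood
\[
F(\uu)=\sum_{i=1}^t\Bigl(y_i\x_i^\top\uu-H\bigl(\x_i^\top(\bt_0+\uu)\bigr)\Bigr)
\]
over the ball $\|\uu\|\le\rho$.
The gradient of $F$ is the left side of \eqref{eq:mqle} at $\bt_0+\uu$.
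Also, $F$ is strictly concave, because $\dot h>0$ and $P_t$ is positive definite.
Hence either $\|\uu\|=\rho$, or $\bt_0+\uu$ is the unique MQLE.
In every case, $e_t^2$ is at most the sum of $\|\uu\|^2$ over the two responses.

Shrinking $\uu$ towards the origin cannot increase $F$.
With the mean value theorem, this gives
\[
0\le\uu^\top\nabla F(\uu)
=\uu^\top S_t-\sum_{i=1}^t\x_i^\top\uu\,\bigl(h(\x_i^\top\bt_0+\x_i^\top\uu)-h(\x_i^\top\bt_0)\bigr)
\le\uu^\top S_t-\kappa\,\uu^\top P_t\uu .
\]
Since $L\ge1$, we have $P_t\succeq A_t/2$.
By Cauchy--Schwarz, $\frac\kappa2\uu^\top A_t\uu\le\uu^\top S_t\le(Q_t\,\uu^\top A_t\uu)^{1/2}$, and so
\begin{equation}\label{eq:u}
L\|\uu\|^2\le\uu^\top A_t\uu\le4Q_t/\kappa^2 .
\end{equation}

It remains to bound $\Exp[Q_t]$.
The matrix $A_i$ is $\cF_{i-1}$-measurable and $A_i\succeq A_{i-1}$.
Expanding $S_i=S_{i-1}+\x_i\eta_i$ and using (H2),
\[
\Exp[Q_i\mid\cF_{i-1}]\le S_{i-1}^\top A_i^{-1}S_{i-1}+\sigma^2\x_i^\top A_i^{-1}\x_i\le Q_{i-1}+\sigma^2\x_i^\top A_i^{-1}\x_i .
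\]
Taking determinants in $A_{i-1}=A_i-\x_i\x_i^\top$ shows that
\[
\x_i^\top A_i^{-1}\x_i=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}} .
\]
We sum from $Q_0=0$ and $A_0=I$.
Both eigenvalues of $A_t$ are at most $1+Xt$, so
\begin{equation}\label{eq:Q}
\Exp[Q_t]\le\sigma^2\,\Exp[\log\det A_t]\le2\sigma^2\log(1+Xt).
\end{equation}
Combining \eqref{eq:u} and \eqref{eq:Q} for the two responses proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop:var}}\label{app:var}
Write $v_t=\sigma^j_{t-1}(p_t)^2\in[0,\bar k]$.
By \eqref{eq:post}, $1+v_t/\sigma^2$ is the Schur complement of $I+\sigma^{-2}\bm K^j_{t-1}$ in $I+\sigma^{-2}\bm K^j_t$.
It is therefore the ratio of their determinants.
Since $\bm K_T^d+\bm K_T^c\succeq\bm K_T^j$,
\[
\sum_{t=1}^T\log(1+v_t/\sigma^2)=\log\det(I+\sigma^{-2}\bm K_T^j)\le2\gamma_T .
\]
Concavity of the logarithm gives $v\le(C/2)\log(1+v/\sigma^2)$ on $[0,\bar k]$, and the result follows. \qed

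\medskip
If the two noises have other positive variances than the $\sigma^2$ used to define $\gamma_T$, only $C$ changes.
To see this, apply $\log(1+\alpha v)\le\max\{1,\alpha\}\log(1+v)$, valid for $\alpha,v\ge0$, to the eigenvalues of $\sigma^{-2}\bm K_T^j$.

\begin{thebibliography}{99}

\bibitem{ZW} Y.~Zhang, N.~Walton, Adaptive pricing in insurance: Generalized linear models and Gaussian process regression approaches, arXiv:1907.05381 (2019).

\bibitem{LW} T.~L. Lai, C.~Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Annals of Statistics 10 (1982) 154--166.

\bibitem{CHY} K.~Chen, I.~Hu, Z.~Ying, Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs, Annals of Statistics 27 (1999) 1155--1163.

\bibitem{WZ} N.~Walton, Y.~Zhang, Perturbed pricing, arXiv:2010.12300 (2020).

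\bibitem{dBZ} A.~V. den Boer, B.~Zwart, Mean square convergence rates for maximum quasi-likelihood estimators, Stochastic Systems 4 (2014) 375--403.

\bibitem{dB} A.~V. den Boer, Dynamic pricing with multiple products and partially specified demand distribution, Mathematics of Operations Research 39 (2014) 863--888.

\bibitem{FK} L.~Fahrmeir, H.~Kaufmann, Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models, Annals of Statistics 13 (1985) 342--368.

\bibitem{Vovk} V.~Vovk, Competitive on-line statistics, International Statistical Review 69 (2001) 213--248.

\bibitem{AW} K.~S. Azoury, M.~K. Warmuth, Relative loss bounds for on-line density estimation with the exponential family of distributions, Machine Learning 43 (2001) 211--246.

\bibitem{CQRZ} F.~Chen, J.~Qian, A.~Rakhlin, N.~Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628 (2026).

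\bibitem{BS} J.~F. Bonnans, A.~Shapiro, Perturbation Analysis of Optimization Problems, Springer, 2000.

\bibitem{FCGS} S.~Filippi, O.~Capp\'e, A.~Garivier, C.~Szepesv\'ari, Parametric bandits: The generalized linear case, Advances in Neural Information Processing Systems, 2010.

\bibitem{LLZ} L.~Li, Y.~Lu, D.~Zhou, Provably optimal algorithms for generalized linear contextual bandits, International Conference on Machine Learning, 2017.

\bibitem{WTL} H.~Wang, K.~Talluri, X.~Li, On dynamic pricing with covariates, arXiv:2112.13254.

\bibitem{SKKS} N.~Srinivas, A.~Krause, S.~Kakade, M.~Seeger, Gaussian process optimization in the bandit setting: No regret and experimental design, International Conference on Machine Learning, 2010.

\bibitem{TIK} S.~Takeno, Y.~Inatsu, M.~Karasuyama, Randomized Gaussian process upper confidence bound with tighter Bayesian regret bounds, International Conference on Machine Learning, 2023.

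\bibitem{Iwazaki} S.~Iwazaki, Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization, arXiv:2506.01393 (2025).

\bibitem{WWW} H.~Wang, J.~Wang, Q.~Wei, Regret-based $(\epsilon,\delta)$-optimal stopping criteria for Bayesian optimization, arXiv:2605.22561 (2026).

\bibitem{dlPLS} V.~H. de la Pe\~na, T.~L. Lai, Q.-M. Shao, Self-Normalized Processes: Limit Theory and Statistical Applications, Springer, 2009.

\bibitem{JGS} P.~Joulani, A.~Gy\"orgy, C.~Szepesv\'ari, Online learning under delayed feedback, International Conference on Machine Learning, 2013.

\bibitem{DKB} T.~Desautels, A.~Krause, J.~W. Burdick, Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization, Journal of Machine Learning Research 15 (2014).

\bibitem{WO} M.~J. Weinberger, E.~Ordentlich, On delayed prediction of individual sequences, IEEE Transactions on Information Theory 48 (2002) 1959--1976.

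\bibitem{RW} C.~E. Rasmussen, C.~K.~I. Williams, Gaussian Processes for Machine Learning, MIT Press, 2006.

\bibitem{BR} J.~Broder, P.~Rusmevichientong, Dynamic pricing under a general parametric choice model, Operations Research 60 (2012) 965--980.

\end{thebibliography}
\end{document}
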